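\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tz}{\tilde z}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\textbf{On Escaping Unstable Equilibria in Games:\\ Sharp Finite-Time Bounds for Perturbed Gradient Play}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient dynamics in games avoid linearly unstable equilibria with probability one. For minimization, avoidance has a finite-time form: perturbed gradient descent leaves a neighborhood of a strict saddle point, and both the time and the size of the neighborhood depend only polylogarithmically on the dimension $d$. We determine the corresponding law for games. The time remains polylogarithmic, but the radius of the neighborhood shrinks by a factor $d^{(1-\gamma/\omega)/2}$, where $\gamma$ and $\omega$ are the spectral and numerical abscissas of the Jacobian. This is tight up to logarithmic factors, already for two-player zero-sum games, and the loss reaches $\sqrt d$. We also show that the loss disappears in two settings. In a zero-sum game in which one player has only $k$ variables, it is at most the $2k$-th power of a condition number, up to logarithmic factors, and the exponent $2k$ is optimal. With two timescales, perturbed gradient descent--ascent escapes nondegenerate non-minimax points of nonconvex--nonconcave objectives with polylogarithmic dependence on $d$.
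\end{abstract}

\section{Introduction}

Many learning problems are games. Generative adversarial networks, robust training, constrained learning and multi-agent reinforcement learning all have several players with their own losses. The standard algorithm lets each player follow its own gradient. It is called gradient play, or gradient descent--ascent (GDA) in the zero-sum case.

Gradient play need not converge, so much of its theory asks where it can come to rest. The basic answer is an avoidance theorem. With random initialization or noise, the iterates almost surely do not converge to an equilibrium whose Jacobian has an eigenvalue with positive real part \cite{DP18,MRS20,HMC21}. This is the usual justification for judging an algorithm by its linearly stable points.

Avoidance theorems do not say how soon the iterates leave an unstable equilibrium, or how far they go. Both questions have been answered for minimization. If the Hessian is $\rho$-Lipschitz and has an eigenvalue $-\gamma$, perturbed gradient descent quickly travels a distance of about $\gamma/\rho$, and the dimension enters only through logarithms \cite{JGNKJ17,JNGKJ19}. To our knowledge, the analogous question for games has been answered only under assumptions that reduce the game to a minimization problem:
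\begin{center}
\emph{Does perturbed gradient play escape unstable equilibria\\ as efficiently as perturbed gradient descent escapes saddle points?}
\end{center}

The difficulty is that the Jacobian of a game is not symmetric. It has two growth rates: the long-run rate $\gamma$, which is the largest real part of an eigenvalue, and the instantaneous rate $\omega\ge\gamma$, which is the largest eigenvalue of its symmetric part. When they differ, errors from linearization can grow faster than the instability itself.

We answer the question with matching upper and lower bounds. Let $\ell$ bound the Jacobian, let $\kappa=\ell/\gamma$, and let $\alpha$ be the noise per coordinate in natural units (see Eq.~\eqref{eq:param}). Escape takes $\tilde O(\kappa^2)$ iterations, and we determine the distance that it covers.
\begin{itemize}
\item In every smooth game, the iterates leave the ball of radius $\tilde\Omega\big((\gamma/\rho)\,\alpha^{\theta}\big)$, where $\theta=\frac{\omega-\gamma}{2\omega-\gamma}$. There are zero-sum games in which they go no farther, up to logarithmic factors. The exponent is $0$ for minimization and approaches $1/2$ for general games.
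\item In a zero-sum game whose smaller player has a fixed number $k$ of variables, the worst-case radius is $\tilde\Theta\big((\gamma/\rho)\max\{\sqrt\alpha,\kappa^{-2k}\}\big)$. The dimension of the other player plays no role in the guarantee.
\item If the maximizing player moves faster by a factor $\tilde O(\kappa^6)$, then GDA escapes every nondegenerate non-minimax point. The time and the radius are within $\mathrm{poly}(\kappa,\log(1/\alpha))$ factors of those for minimization.
\end{itemize}
Dimension enters because the noise must be small enough to let the iterates settle at \emph{stable} equilibria, which forces $\alpha$ to scale as $d^{-1/2}$. Table~\ref{tab:results} gives the resulting bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Setting} & \textbf{Escape radius, in units of $\gamma/\rho$} & \textbf{Reference}\\
\hline\hline
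Minimization & $\tilde\Omega(1)$ & \cite{JGNKJ17,JNGKJ19}\\
\hline
Games & not quantified & \cite{DP18,MRS20,HMC21}\\
\hline\hline
Games, given $\omega$ & $\tilde\Theta\big(d^{-(1-\gamma/\omega)/2}\big)$ & Corollary~\ref{cor:dim}\\
\hline
Games, any $\omega$ & $\tilde\Theta\big(d^{-1/2}\big)$ & Corollary~\ref{cor:dim}\\
\hline
Zero-sum, a player of fixed dimension $k$ & $\tilde\Theta\big(\max\{d^{-1/2},\kappa^{-2k}\}\big)$ & Theorems~\ref{thm:upper}, \ref{thm:k-upper}, \ref{thm:k-lower}\\
\hline
Two timescales, non-minimax points & $\tilde\Omega(\kappa^{-8})$ & Theorem~\ref{thm:two}\\
\hline
\end{tabular}
\caption{The largest radius $R$ from which escape is guaranteed, when the noise is scaled so that its total fluctuation at a well-conditioned stable equilibrium is slightly below $R$.}
\label{tab:results}
\end{table}

\subsection{Related work}

\paragraph{Asymptotic avoidance.}
Nonconvergence of stochastic approximation to unstable points goes back to Pemantle \cite{P90}; see \cite{QMMZ26} for a recent treatment. Lee et al.\ \cite{LSJR16} handled randomly initialized gradient descent. The versions for games are due to Daskalakis and Panageas \cite{DP18}, Mazumdar et al.\ \cite{MRS20} and Hsieh et al.\ \cite{HMC21}. For a fixed vector field and vanishing noise, Kifer \cite{K81} and Bakhtin \cite{B08} identified the logarithmic exit time. There, as in classical nonlinear instability theorems \cite{H81}, the neighborhood depends on the particular field. Our bounds are uniform over all games with given smoothness constants.

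\paragraph{Finite-time escape in minimization.}
Ge et al.\ \cite{GHJY15} obtained rates polynomial in $d$, and Jin et al.\ \cite{JGNKJ17,JNGKJ19} made the dependence polylogarithmic. We use their technique of coupling two runs to show that the set of non-escaping perturbations is thin. Their estimates rely on the norm of the linearized update being equal to its spectral radius. Lemma~\ref{lem:couple} removes this requirement by interpolating between two bounds on the distance between the runs.

\paragraph{Min-max optimization.}
Jin, Netrapalli and Jordan \cite{JNJ20} showed that, apart from degenerate cases, the stable points of GDA become the local minimax points as the ratio of timescales tends to infinity. Fiez and Ratliff \cite{FR21} gave finite ratios for a given critical point. Finite-time second-order guarantees are known when the objective is strongly concave in the maximizing variable \cite{FRMFN21,LLC22}. Those results also give global convergence, because the max-function supplies a potential. Ours are local and need no potential.

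\paragraph{Non-normal matrices.}
Transient growth and the sensitivity of eigenvalues are treated in \cite{TE05}. Our hard instance is built on the textbook example of a Jordan block with a perturbed corner. The standard bound on transient growth is a polynomial of degree $d-1$ \cite{VL77}, which leads to a radius exponentially small in $d$. For zero-sum games we reduce the degree to $2k$, using Pontryagin's invariant subspace theorem \cite{P44,GLR05} and the associated definitizing polynomial \cite{L82}.

\subsection{Organization}
Section~\ref{sec:back} sets up the problem, and Section~\ref{sec:fragile} describes the games behind the lower bounds. Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} proves the single-timescale escape guarantees, and Section~\ref{sec:conc} discusses their scope. The appendices prove the lower bounds and the two-timescale theorem.

\section{Background}\label{sec:back}

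\subsection{Notation}
We write $\norm\cdot$ for the Euclidean norm and its operator norm, $w^*$ for the conjugate transpose, and $e_1,e_2,\dots$ for the standard basis. Balls are closed. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ suppress polylogarithmic factors. The letter $C$ denotes a sufficiently large absolute constant.

\subsection{Games and gradient play}
Player $i$ controls a block of coordinates of $z\in\R^d$ and has a loss $f_i(z)$. The \emph{game field} $V(z)$ stacks the negative gradients of the players with respect to their own blocks. We write $J(z)$ for the Jacobian of $V$. An \emph{equilibrium} is a zero of $V$. In a two-player zero-sum game $\min_x\max_y f(x,y)$,
\[
V=(-\nabla_xf,\ \nabla_yf),\qquad J=-S\,\nabla^2f,\qquad S=\diag(I_{d_x},-I_{d_y}).
\]

\begin{assumption}\label{as:smooth}
For all $z,z'$ we have $\norm{J(z)}\le\ell$ and $\norm{J(z)-J(z')}\le\rho\norm{z-z'}$.
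\end{assumption}

In the zero-sum case this says that $f$ has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian.

\begin{definition}
The \emph{spectral abscissa} of a real square matrix $M$ is the largest real part of its eigenvalues. Its \emph{numerical abscissa} is $\lambda_{\max}((M+M^\top)/2)$. An equilibrium is \emph{linearly unstable} if its Jacobian has positive spectral abscissa.
\end{definition}

The numerical abscissa lies between the spectral abscissa and $\norm M$. The two abscissas agree for normal matrices, and hence for minimization. The numerical abscissa of $J$ measures how far the game is from being locally monotone.

\section{On the Fragility of Linear Instability}\label{sec:fragile}

The eigenvalues of a symmetric matrix move no more than the matrix does. A saddle point with curvature $-\gamma$ is therefore surrounded by a ball of radius about $\gamma/\rho$ on which the curvature stays negative. Games have no such property. Let $N$ be the $n\times n$ shift, with $Ne_i=e_{i+1}$ and $Ne_n=0$. Every eigenvalue of $-I+4N$ is $-1$, yet adding $2^{2-n}$ to its upper right entry creates the eigenvalue $+1$.

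This matrix can be realized in a zero-sum game. Fix $n\ge2$, rates $\beta\ge\gamma>0$, a gain $g\ge1+\gamma/\beta$ and a length $r>0$. Put
\begin{equation}\label{eq:chain-const}
K=g^{n-1},\qquad E=(1+\gamma/\beta)^n,\qquad c=\beta E/K .
\end{equation}
Let $\phi:\R\to\R$ vanish outside $(r,3r)$, and let $\phi(2r+rs)=(2\beta r/K+crs)(1-s^2)^3$ for $|s|\le1$. The \emph{chain field} on $\R^n$ is
\begin{equation}\label{eq:chain}
V(z)=Lz+\phi(e_n^\top z)\,e_1,\qquad L=\beta(-I+gN).
\end{equation}

\begin{proposition}\label{prop:chain}
The chain field is the field of a zero-sum game whose players have dimensions $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. If $r\ge22c/\rho$, it satisfies Assumption~\ref{as:smooth} with $\ell=9g\beta$. It has an equilibrium $z^\star$ with $\norm{z^\star}\le2r\sqrt n$, whose Jacobian has spectral abscissa $\gamma$ and numerical abscissa at most $(g-1)\beta$. Moreover, $|\phi|\le3cr$.
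\end{proposition}

\begin{proof}
Let $F$ be the matrix that reverses the order of the coordinates. Then $FL$ is symmetric and $Fe_n=e_1$. Hence $V=-F\nabla f$ for
\[
f(z)=-\tfrac12z^\top FLz-\int_0^{e_n^\top z}\phi(s)\,ds .
\]
The matrix $F$ is a symmetric involution. Assign its $+1$ eigenspace to the minimizing player and its $-1$ eigenspace to the maximizing player. In orthonormal bases of these spaces, $F$ becomes $S$. This proves the first claim.

The function $(1-s^2)^3$ and its first two derivatives are bounded on $[-1,1]$ by $1$, $2$ and $6$, and they vanish at $\pm1$. Since $\beta/K\le c$, we get $|\phi|\le3cr$, $|\phi'|\le7c$ and $|\phi''|\le22c/r$. Also
\[
c=(\beta+\gamma)\Big(\frac{\beta+\gamma}{g\beta}\Big)^{n-1}\le g\beta .
\]
So $\norm J\le\beta+g\beta+7c\le9g\beta$, and Assumption~\ref{as:smooth} holds.

Let $z^\star$ have coordinates $2rg^{i-n}$, $i=1,\dots,n$. Then $Lz^\star=-(2\beta r/K)e_1$, so $V(z^\star)=0$. The Jacobian there is $-\beta I+W$, where $W=g\beta N+c\,e_1e_n^\top$ is a weighted cyclic shift. The norm of $W$ is $g\beta$, and its characteristic polynomial is $\lambda^n-c(g\beta)^{n-1}=\lambda^n-(\beta+\gamma)^n$. These two facts give the claims about the abscissas.
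\end{proof}

The origin is a stable equilibrium of the chain field, and its distance to $z^\star$ can be of order $1/K$. On the other hand, the chain amplifies noise of size $\alpha$ to size $K\alpha$. Balancing the two suggests a trap of radius $\sqrt\alpha$. Our results show that no game has a substantially smaller trap.

\section{Main Results}\label{sec:main}

We study Algorithm~\ref{alg:pgp}. For one player it is perturbed gradient descent, and for a zero-sum game it is perturbed GDA.

\begin{algorithm}[t]
\caption{Perturbed Gradient Play}\label{alg:pgp}
\begin{algorithmic}
\REQUIRE initial point $z_0$, step size $\eta$, noise level $\sigma$.
\FOR{$t=0,1,\dots$}
\STATE $z_{t+1}\leftarrow z_t+\eta\,(V(z_t)+\xi_t),\qquad \xi_t\sim\mathcal N(0,\sigma^2I)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For an instability rate $\gamma>0$, define
\begin{equation}\label{eq:param}
a=\sigma\sqrt{\frac\eta\gamma},\qquad \alpha=\frac{a\rho}{\gamma},\qquad \kappa=\frac\ell\gamma,\qquad \iota=20+\log\frac1\alpha,\qquad T=\Big\lceil\frac{2\iota}{\eta\gamma}\Big\rceil .
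\end{equation}
The length $a$ is the noise that one coordinate accumulates in $1/(\eta\gamma)$ steps, and $\alpha$ is this length in units of $\gamma/\rho$. We always assume $0<\alpha\le1$ and $0<\delta<1$. For the stable field $V(z)=-\gamma z$, the iterates fluctuate at distance $\Theta(a\sqrt d)$ from the equilibrium. We call $a\sqrt d$ the \emph{noise floor}.

\subsection{General games}

For $\omega\ge\gamma$, let
\[
\theta=\frac{\omega-\gamma}{2\omega-\gamma}\in[0,\tfrac12).
\]

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:smooth} hold, and let $\tz$ be a point at which $J(\tz)$ has spectral abscissa $\gamma>0$ and numerical abscissa at most $\omega$. Let $\eta\le\gamma/(\ell^2\iota)$. From any initial point, with probability at least $1-\delta$, Algorithm~\ref{alg:pgp} leaves the ball around $\tz$ of radius
\[
R=\frac{\alpha^\theta}{500\,\iota}\cdot\frac\gamma\rho
\]
within $T\lceil\log_2(1/\delta)\rceil$ iterations.
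\end{theorem}

With the largest permitted step size, $T=O(\kappa^2\iota^2)$. A restriction of the form $\eta\lesssim\gamma/\ell^2$ is natural, since with larger steps a pure rotation already expands faster than rate $\gamma$.

The point $\tz$ need not be an equilibrium, so we may center the ball at the current iterate. This gives a finite-time avoidance theorem that holds along the whole trajectory and does not involve $\omega$.

\begin{corollary}\label{cor:rest}
Let Assumption~\ref{as:smooth} hold. Fix $\gamma>0$ and a horizon $H$, and let $\eta\le\gamma/(\ell^2\iota)$. With probability at least $1-\delta$, the following holds for every $t<H$. If the $T\lceil\log_2(H/\delta)\rceil$ iterates after $z_t$ all lie within distance $\sqrt{a\gamma/\rho}/(500\iota)$ of $z_t$, then every eigenvalue of $J(z_t)$ has real part less than $\gamma$.
\end{corollary}

The next theorem shows that the exponent $\theta$ cannot be improved. For a horizon $H$, put $\Lambda=\sqrt{2\log(2dH/\delta)}$. In the lower bounds, $a$ is given and determines $\alpha$ and $\iota$ through Eq.~\eqref{eq:param}.

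\begin{theorem}\label{thm:lower}
Fix $\omega\ge\gamma>0$ and $\rho,a,H,\delta$, and let $\ell\ge10\gamma\iota^2$ and $d\ge\iota^2$. There is a zero-sum game on $\R^d$ that satisfies Assumption~\ref{as:smooth} and has an equilibrium $z^\star$ with spectral abscissa $\gamma$ and numerical abscissa at most $\omega$, such that the following holds for all $\eta\le1/\ell$ and $0\le\sigma\le a\sqrt{\gamma/\eta}$.
\begin{enumerate}
\item From $z_0=0$, with probability at least $1-\delta$,
\[
\norm{z_t-z^\star}\le C\Lambda\iota^3\,\alpha^\theta\,\frac\gamma\rho+\Lambda a\sqrt d\qquad\text{for all }t\le H.
\]
\item Suppose $\omega\ge\gamma\iota$. From every $z_0$, and for every sufficiently large $t_0$, with probability at least $1-\delta$,
\[
\norm{z_t-z^\star}\le C\Lambda\iota^4\sqrt\alpha\,\frac\gamma\rho+\Lambda a\sqrt d\qquad\text{for all }t_0<t\le t_0+H.
\]
\end{enumerate}
\end{theorem}

For $d=\lceil\iota^2\rceil$ the noise floor is absorbed by the first term, so Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to logarithmic factors. Waiting longer helps little, because the horizon enters only through $\sqrt{\log H}$.

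To read off the dependence on dimension, suppose we want the algorithm to tell stable from unstable equilibria at a resolution $R$. The noise floor must then be below $R$.

\begin{corollary}\label{cor:dim}
Let $R\le\gamma/\rho$ and $a=R/(2\Lambda\sqrt d)$.
\begin{enumerate}
\item In the setting of Theorem~\ref{thm:upper}, its conclusion holds for the radius $R$ whenever
\[
R\le(500\iota)^{-2}\,(2\Lambda\sqrt d)^{-(1-\gamma/\omega)}\,\gamma/\rho .
\]
\item In the setting of Theorem~\ref{thm:lower}(1), the iterates stay within distance $R$ of $z^\star$, at this noise level and at every smaller one, whenever
\[
R\ge(2C\Lambda\iota^3)^2\,(2\Lambda\sqrt d)^{-(1-\gamma/\omega)}\,\gamma/\rho .
\]
\end{enumerate}
\end{corollary}

Thus the guarantee for minimization carries over when $\omega/\gamma=1+O(1/\log d)$. Any fixed ratio $\omega/\gamma>1$ costs a power of $d$ in the worst case.

\subsection{Zero-sum games with a low-dimensional player}

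In many applications one player trains a large model and the other controls only a few variables, such as the multipliers of a few equality constraints. The dimension of the smaller player then limits the loss. No convexity or concavity is needed.

\begin{theorem}\label{thm:k-upper}
In the setting of Theorem~\ref{thm:upper}, suppose that the game is two-player zero-sum, and let $k=\min\{d_x,d_y\}$. Then the conclusion also holds with
\[
R=\frac{1}{100\,\iota\,(7\kappa\iota)^{2k}}\cdot\frac\gamma\rho .
\]
\end{theorem}

The noise level now appears only inside $\iota$. For fixed $k$, dividing the noise by $\sqrt d$ therefore costs only a polylogarithmic factor. The case $k=0$ is minimization.

\begin{theorem}\label{thm:k-lower}
Fix $\gamma,\rho,a,H,\delta$, and let $k\ge1$, $d\ge2k+1$ and $\ell\ge18\gamma$. There is a zero-sum game on $\R^d$ with $d_y=k$ that satisfies Assumption~\ref{as:smooth} and has an equilibrium $z^\star$ with spectral abscissa $\gamma$, such that the following holds for all $\eta\le1/\ell$ and $0\le\sigma\le a\sqrt{\gamma/\eta}$. From every $z_0$, and for every sufficiently large $t_0$, with probability at least $1-\delta$,
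\[
\norm{z_t-z^\star}\le C^k\Lambda\max\{\sqrt\alpha,\kappa^{-2k}\}\,\frac\gamma\rho+\Lambda a\sqrt d\qquad\text{for all }t_0<t\le t_0+H.
\]
\end{theorem}

\begin{remark}
Take $d=2k+1$, $\sigma=0$, $\alpha=\kappa^{-4k}$, $H=1$ and $\delta=1/2$, and let $\kappa$ be a large constant. Then \emph{every} trajectory of unperturbed GDA eventually stays within $2^{-\Omega(d)}\gamma/\rho$ of an equilibrium with instability rate $\gamma$. Almost sure avoidance can thus be invisible at any polynomial precision.
\end{remark}

\subsection{Two timescales}

When both players are high-dimensional, we can slow down the minimizing player. Two-timescale GDA is Algorithm~\ref{alg:pgp} with the field $V_\tau=(-\nabla_xf/\tau,\ \nabla_yf)$. Write $f_{xx},f_{xy},f_{yx},f_{yy}$ for the blocks of $\nabla^2f(\tz)$. The next definition asks that the second-order necessary conditions for a local minimax point \cite{JNJ20} fail with a margin.

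\begin{definition}\label{def:nonminimax}
The point $\tz$ is \emph{$\gamma$-non-minimax} if either
\begin{enumerate}
\item[(a)] $\lambda_{\max}(f_{yy})\ge\gamma$, or
\item[(b)] $f_{yy}\preceq-\gamma I$ and $\lambda_{\min}(f_{xx}-f_{xy}f_{yy}^{-1}f_{yx})\le-\gamma$.
\end{enumerate}
\end{definition}

An equilibrium at which $f_{yy}$ and its Schur complement have no eigenvalue in $(-\gamma,\gamma)$ is either a strict local minimax point or $\gamma$-non-minimax.

\begin{theorem}\label{thm:two}
Let the zero-sum game $f$ satisfy Assumption~\ref{as:smooth}, and let $\tz$ be $\gamma$-non-minimax. Put $\bar\iota=\iota+\log\kappa$, and let $\tau\ge C\kappa^6\bar\iota^2$ and $\eta\le\gamma/(4\tau\ell^2\bar\iota)$. From any initial point, with probability at least $1-\delta$, two-timescale GDA leaves the ball around $\tz$ of radius
\[
R=\frac1{C\kappa^2\tau\bar\iota}\cdot\frac\gamma\rho
\]
within $\frac{3\tau\bar\iota}{\eta\gamma}\lceil\log_2(1/\delta)\rceil$ iterations.
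\end{theorem}

We have not optimized the powers of $\kappa$ in this theorem.

\section{Proofs}\label{sec:proofs}

All of the escape guarantees follow from one lemma. It compares the field with a fixed matrix $M$, and it takes as input a bound on the growth of the linearized update.

In the three lemmas below, $M$ is a real matrix with $\norm M\le\ell$ and spectral abscissa $\gamma>0$. The number $\iota\ge20$ is arbitrary, $\eta\le\gamma/(\ell^2\iota)$, and $a$ and $T$ are given by Eq.~\eqref{eq:param}. Let $A=I+\eta M$, and let $m$ be the spectral radius of $A$. Every eigenvalue $\lambda$ of $M$ satisfies $|1+\eta\lambda|^2\le1+2\eta\gamma+\eta^2\ell^2$. It follows that
\begin{equation}\label{eq:basic}
\eta\gamma\le\tfrac1{20},\qquad 1+\eta\gamma\le m\le1+2\eta\gamma,\qquad m^T\ge e^{\iota},\qquad \eta T\le3\iota/\gamma .
\end{equation}

\begin{lemma}[Coupling]\label{lem:couple}
Let $\mathcal K$ be a convex set of diameter at most $2R$ on which $\norm{J(z)-M}\le\epsilon$. Suppose that for some $\chi\ge1$ and $q\in(0,1]$,
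\begin{equation}\label{eq:hyp}
\norm{A^t}\le\chi\,m^{t/q}\ \ (0\le t\le T),\qquad R\le\frac{ae^\iota}{100},\qquad \epsilon\max\Big\{1,\Big(\frac Ra\Big)^{1-q}\Big\}\le\frac{\gamma}{100\chi\iota}.
\end{equation}
Then, for every $z_0$ and every integer $j\ge1$, the probability that $z_0,\dots,z_{jT}$ all lie in $\mathcal K$ is at most $2^{-j}$. The same holds if the $\xi_t$ are i.i.d.\ centered Gaussian vectors with any covariance $\succeq\sigma^2I$.
\end{lemma}

\begin{proof}
By the Markov property it suffices to treat $j=1$. Call a noise sequence $\xi=(\xi_0,\dots,\xi_{T-1})$ \emph{stuck} if it keeps $z_0,\dots,z_T$ in $\mathcal K$. We find a direction in which the set of stuck sequences has width at most $\sigma$.

\emph{The direction.} Let $\mu$ be an eigenvalue of $A$ with $|\mu|=m$, and let $w$ be a complex unit vector with $w^*A=\mu w^*$. For a sequence $h=(h_0,\dots,h_{T-1})$, define
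\[
\Psi(h)=\sum_{t<T}\mu^{-(t+1)}w^*h_t .
\]
Let $n_0=\lceil1/(4\eta\gamma)\rceil$. By Eq.~\eqref{eq:basic}, $n_0\le T$ and $m^{n_0}\le e^{0.6}\le2$. Consider the complex sequence equal to $(\mu/m)^{t+1}w$ for $t<n_0$ and to zero afterwards. It has norm $\sqrt{n_0}$, and $\Psi$ maps it to a real number that is at least $n_0/2$. Normalizing either its real or its imaginary part gives a real sequence $h$ with
\[
\sum_t\norm{h_t}^2=1,\qquad \sum_t\norm{h_t}\le\sqrt{n_0},\qquad |\Psi(h)|\ge\sqrt{n_0}/4 .
\]

Suppose that $\xi$ and $\xi+sh$ are both stuck for some $s\ge\sigma$. Put $b=\eta s\sqrt{n_0}$, so that $b\ge a/2$. Let $\Delta_t$ be the difference between the two runs. Since $\mathcal K$ is convex, integrating $J$ along the segment between them gives
\begin{equation}\label{eq:diff}
\Delta_0=0,\qquad \Delta_{t+1}=A\Delta_t+\eta Z_t\Delta_t+\eta sh_t,\qquad \norm{Z_t}\le\epsilon .
\end{equation}

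\emph{The size of the difference.} Let $D_t=m^{-t/q}\norm{\Delta_t}$. Unrolling Eq.~\eqref{eq:diff} and using the bound on $\norm{A^t}$ yields $D_t\le\chi b+\chi\eta\epsilon\sum_{i<t}D_i$. By induction, $D_t\le\chi b(1+\chi\eta\epsilon)^t$. This is at most $2\chi b$, because $\chi\eta\epsilon T\le3/100$.

We now have two bounds on $\norm{\Delta_t}$, namely $2\chi b\,m^{t/q}$ and $2R$. We take the geometric mean of them that grows at exactly the rate $m$:
\begin{equation}\label{eq:interp}
\norm{\Delta_t}\le\big(2\chi b\,m^{t/q}\big)^q(2R)^{1-q}\le4\chi b\,(R/a)^{1-q}\,m^t .
\end{equation}

\emph{The unstable component.} Multiply Eq.~\eqref{eq:diff} by $\mu^{-(t+1)}w^*$ and sum over $t<T$. The sum telescopes to
\[
\eta s\,\Psi(h)=\mu^{-T}w^*\Delta_T-\eta\sum_{t<T}\mu^{-(t+1)}w^*Z_t\Delta_t .
\]
The left side has modulus at least $b/4$. By Eqs.~\eqref{eq:basic}, \eqref{eq:hyp} and~\eqref{eq:interp}, the right side has modulus at most
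\[
2Re^{-\iota}+\frac{3\iota}\gamma\cdot4\chi b\,\epsilon\,(R/a)^{1-q}\le\frac{4b}{100}+\frac{12b}{100}<\frac b4 .
\]
This is a contradiction. Hence the stuck sequences on any line parallel to $h$ lie in an interval of length $\sigma$.

Finally, write the random noise as $\xi=\xi'+sh$, where $s\sim\mathcal N(0,\sigma^2)$ is independent of $\xi'$. This is possible because the covariance of $\xi$ dominates $\sigma^2hh^\top$. Given $\xi'$, the probability of being stuck is at most $1/\sqrt{2\pi}<1/2$.
\end{proof}

For general games, the numerical abscissa supplies the growth bound.

\begin{lemma}[Growth in general games]\label{lem:growth}
If $M$ has numerical abscissa at most $\omega$, then $\norm{A^t}\le5\,m^{t\omega/\gamma}$ for $0\le t\le T$.
\end{lemma}

\begin{proof}
We have $A^\top A\preceq(1+2\eta\omega+\eta^2\ell^2)I$, so $\norm A\le(1+\eta\omega)(1+\eta^2\ell^2/2)$. Bernoulli's inequality gives $1+\eta\omega\le(1+\eta\gamma)^{\omega/\gamma}\le m^{\omega/\gamma}$. Also $(1+\eta^2\ell^2/2)^T\le e^{3/2}\le5$.
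\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:couple} to the ball, with $M=J(\tz)$, $\epsilon=\rho R$, $q=\gamma/\omega$ and $\chi=5$. The first condition in Eq.~\eqref{eq:hyp} is Lemma~\ref{lem:growth}. The second holds because $R/a\le1/(500\alpha)\le e^\iota/100$.

For the third, note that $\theta=(1-q)/(2-q)$, so $(1-\theta)(1-q)=\theta$. Since $R/a\le\alpha^{\theta-1}$, we get $\max\{1,(R/a)^{1-q}\}\le\alpha^{-\theta}$. Finally, $\epsilon\alpha^{-\theta}=\gamma/(500\iota)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rest}]
Condition on $z_t$, and suppose that $J(z_t)$ has spectral abscissa $s\gamma$ with $s\ge1$. For this rate, Eq.~\eqref{eq:param} gives $\alpha'=\alpha s^{-3/2}$ and $\iota'=\iota+\frac32\log s\le\iota s^{1/4}$. So the step size is admissible in Theorem~\ref{thm:upper}, and the corresponding time $T'$ is at most $T$. Since $\theta<1/2$, the radius in that theorem is at least
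\[
\frac{s\gamma\sqrt{\alpha'}}{500\iota'\rho}\ge\frac{\gamma\sqrt\alpha}{500\iota\rho}=\frac{\sqrt{a\gamma/\rho}}{500\iota}.
\]
Apply the theorem with $\tz=z_t$ and failure probability $\delta/H$, and take a union bound over $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
Let $u=R\rho/\gamma$, so that $\alpha=u/(2\Lambda\sqrt d)$. The first claim requires $u\le\alpha^\theta/(500\iota)$. Since $\Lambda a\sqrt d=R/2$, the second requires $u\ge2C\Lambda\iota^3\alpha^\theta$. Solve each inequality for $u$, using $\theta/(1-\theta)=1-\gamma/\omega$ and $1/(1-\theta)\le2$.
\end{proof}

The Jacobian of a zero-sum game is self-adjoint for an indefinite form. We use the following classical result.

\begin{theorem}[Pontryagin \cite{P44}; see \cite{GLR05}]\label{thm:pont}
Let $S$ be an invertible Hermitian $d\times d$ matrix with exactly $k$ negative eigenvalues, and let $SM$ be Hermitian. Then $M$ has a $k$-dimensional invariant subspace $\mathcal L\subseteq\mathbb C^d$ on which $v^*Sv\le0$.
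\end{theorem}

\begin{lemma}[Growth in zero-sum games]\label{lem:growth-k}
Let $S$ be a diagonal matrix of signs with exactly $k$ entries equal to $-1$, and suppose that $SM$ is symmetric. Then $\norm{A^t}\le(1+2\eta\ell t)^{2k}\,m^t$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Take $\mathcal L$ from Theorem~\ref{thm:pont}. Let $p$ be the characteristic polynomial of $M$ restricted to $\mathcal L$, let $\bar p$ have the conjugate coefficients, and put $Q=p\bar p$. The roots $\lambda_1,\dots,\lambda_{2k}$ of $Q$ are eigenvalues of the real matrix $M$.

\emph{The matrix $G=SQ(M)$ is positive semidefinite.} From $SM=M^\top S$ we get $Sp(M)=\bar p(M)^*S$, and so $G=\bar p(M)^*S\,\bar p(M)$. Let $u$ be in the range of $\bar p(M)$. Since $p(M)$ annihilates $\mathcal L$, the same identity gives $u^*Sv=0$ for all $v\in\mathcal L$. Suppose $u^*Su<0$. Then $u\notin\mathcal L$, and the form is nonpositive on the span of $\mathcal L$ and $u$. That span has dimension $k+1$, so it meets the positive eigenspace of $S$ nontrivially, which is impossible. Hence $G\succeq0$.

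\emph{A spectral bound after multiplication by $Q$.} We have $GM=M^\top G$. Therefore $M$ induces an operator on $\mathbb C^d/\ker G$ that is self-adjoint for the inner product defined by $G$. Its eigenvalues are eigenvalues of $M$. For a polynomial $\psi$, let $|\psi|_M$ be the maximum of $|\psi|$ over the spectrum of $M$. The spectral theorem gives $\norm{G^{1/2}\psi(M)u}\le|\psi|_M\norm{G^{1/2}u}$ for every $u$. Since $S$ is orthogonal,
\begin{equation}\label{eq:calculus}
\norm{Q(M)\psi(M)}=\norm{G\psi(M)}\le\norm G\,|\psi|_M\le(2\ell)^{2k}|\psi|_M .
\end{equation}

\emph{Interpolation.} Newton's formula for $\pi(\lambda)=(1+\eta\lambda)^t$ is the polynomial identity
\[
\pi(\lambda)=\sum_{j=0}^{2k-1}\pi[\lambda_1,\dots,\lambda_{j+1}]\prod_{i\le j}(\lambda-\lambda_i)+Q(\lambda)\,\pi[\lambda_1,\dots,\lambda_{2k},\lambda].
\]
A divided difference of $\pi$ of order $j$ at nodes $\nu_0,\dots,\nu_j$ equals $\eta^j$ times the sum of all $\binom tj$ monomials of degree $t-j$ in the numbers $1+\eta\nu_i$. If the nodes are eigenvalues of $M$, its modulus is therefore at most $\eta^j\binom tjm^t$. Substitute $M$ for $\lambda$, and bound the last term by Eq.~\eqref{eq:calculus}. This gives
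\[
\norm{A^t}\le m^t\sum_{j=0}^{2k}\binom tj(2\eta\ell)^j\le m^t(1+2\eta\ell t)^{2k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k-upper}]
Let $M=J(\tz)=-S\nabla^2f(\tz)$. Lemma~\ref{lem:growth-k} applies with either $S$ or $-S$. For $t\le T$ we have $1+2\eta\ell t\le7\kappa\iota$. Thus Eq.~\eqref{eq:hyp} holds on the ball with $q=1$, $\chi=(7\kappa\iota)^{2k}$ and $\epsilon=\rho R$, and Lemma~\ref{lem:couple} gives the claim.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have determined, up to logarithmic factors, how far perturbed gradient play is guaranteed to move from a linearly unstable equilibrium. The answer depends on the gap between the two growth rates of the Jacobian, and in general it loses a factor $\sqrt d$ relative to minimization. A low-dimensional player, or a separation of timescales at a nondegenerate point, removes this loss.

\paragraph{Scope of the results.}
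Our guarantees concern escape. They do not imply convergence, since without a potential the iterates may return to an equilibrium that they have left. The lower bounds concern Algorithm~\ref{alg:pgp} and are not bounds on the query complexity of arbitrary methods. The exponent $\theta$ is sharp for guarantees that hold from every initial point. When $\omega/\gamma$ is small, a particular initialization may do better.

\paragraph{Degenerate maximizers.}
Theorem~\ref{thm:two} does not cover points at which the largest eigenvalue of $f_{yy}$ is close to zero. Such points are delicate even for asymptotic stability \cite{CKK23}, and it would be useful to find a finite-time statement that includes them.

\paragraph{Stochastic gradients.}
Minibatch noise depends on the iterate, so it perturbs the Jacobian as well as the state. By Section~\ref{sec:fragile}, very small perturbations of the Jacobian can matter in games. The right dependence on the batch size remains open.

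\appendix

\section{Proofs of the Lower Bounds}

We use the chain field of Eq.~\eqref{eq:chain}. To reach dimension $d$, give the minimizing player $d-n$ further coordinates, and add $\gamma/2$ times their squared norm to $f$. Extend $z^\star$ by zeros. The smoothness constants and the bounds on the abscissas in Proposition~\ref{prop:chain} are unchanged. With $K$, $E$ and $c$ as in Eq.~\eqref{eq:chain-const}, choose
\begin{equation}\label{eq:r}
r=\max\Big\{\frac{22c}\rho,\ \Lambda\sqrt n\,Ka\Big\}=\frac\gamma\rho\max\Big\{\frac{22\beta E}{\gamma K},\ \Lambda\sqrt n\,K\alpha\Big\}.
\end{equation}

\subsection{The trap}

\begin{lemma}\label{lem:trap}
Let $\eta\le1/\beta$ and $\sigma\le a\sqrt{\gamma/\eta}$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item If $z_0=0$, then $\norm{z_t-z^\star}\le3\sqrt n\,r+\Lambda a\sqrt d$ for all $t\le H$.
\item If $z_0$ is arbitrary and $t_0$ is sufficiently large, then $\norm{z_t-z^\star}\le7nEr+\Lambda a\sqrt d$ for all $t_0<t\le t_0+H$.
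\end{enumerate}
\end{lemma}

\begin{proof}
Let $B=I+\eta L=(1-\eta\beta)I+\eta\beta gN$. Let $Y_t$ count the successes in $t$ independent trials with success probability $\eta\beta$. Then $B^t=\sum_{j<n}\Pr(Y_t=j)\,g^jN^j$, so $\norm{B^t}\le K\Pr(Y_t<n)$. The sum $\sum_{t\ge0}\Pr(Y_t<n)$ is the expected time of the $n$-th success, which is $n/(\eta\beta)$. Therefore
\begin{equation}\label{eq:sums}
\eta\sum_{t\ge0}\norm{B^t}\le\frac{nK}\beta,\qquad \eta^2\sigma^2\sum_{t\ge0}\norm{B^t}^2\le\frac{\eta\sigma^2nK^2}\beta\le nK^2a^2 .
\end{equation}

On the first $n$ coordinates, the iterates satisfy
\begin{equation}\label{eq:duhamel}
z_t=B^tz_0+\zeta_t+\eta\sum_{j<t}\phi(e_n^\top z_j)\,B^{t-1-j}e_1,\qquad \zeta_t=\eta\sum_{j<t}B^{t-1-j}\xi_j .
\end{equation}
By Eq.~\eqref{eq:sums}, each coordinate of $\zeta_t$ is a centered Gaussian with variance at most $nK^2a^2$. Each of the other $d-n$ coordinates equals $(1-\eta\gamma)^t$ times its initial value, plus a centered Gaussian with variance at most $\eta\sigma^2/\gamma\le a^2$.

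Take a union bound over the $d$ coordinates and the $H$ times in question. With probability at least $1-\delta$, every coordinate of $\zeta_t$ is at most $\Lambda\sqrt nKa\le r$ in absolute value, and the noise in the other coordinates has total norm at most $\Lambda a\sqrt d$. We work on this event.

Suppose $z_0=0$. Since $\phi$ vanishes on $[-r,r]$, induction on $t$ shows that the feedback term in Eq.~\eqref{eq:duhamel} is zero for all $t\le H$. Together with $\norm{z^\star}\le2r\sqrt n$, this proves the first claim.

For general $z_0$, the contribution of the initial point tends to zero, so it has norm at most $r$ after a deterministic time. By Eq.~\eqref{eq:sums} and $|\phi|\le3cr$, the feedback term has norm at most $3cr\cdot nK/\beta=3nEr$. The distance to $z^\star$ is then at most $r+3\sqrt n\,r+3nEr+\Lambda a\sqrt d$, which proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

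Set
\[
\bar\omega=\min\{\omega,\gamma\iota\},\qquad q=\frac\gamma{\bar\omega},\qquad \bar\theta=\frac{1-q}{2-q},\qquad \beta=\bar\omega\iota,\qquad g=1+\frac1\iota .
\]
Then $g\ge1+\gamma/\beta$, $(g-1)\beta=\bar\omega\le\omega$, and $9g\beta\le10\gamma\iota^2\le\ell$. So Proposition~\ref{prop:chain} gives a game with the required constants, and Lemma~\ref{lem:trap} applies to every $\eta\le1/\ell$.

Let $n\ge2$ be the smallest integer for which $K=g^{n-1}\ge\alpha^{-1/(2-q)}$. Then $K\le2\alpha^{-1/(2-q)}$. Since $\log g\ge1/(\iota+1)$ and $\log(1/\alpha)=\iota-20$, we also have $n\le\iota^2\le d$. Moreover,
\[
\frac n\iota=\frac n{\iota+1}+\frac n{\iota(\iota+1)}\le\log(gK)+1,
\qquad\text{so}\qquad
E=\Big(1+\frac q\iota\Big)^n\le e^{qn/\iota}\le3K^q .
\]
It follows that $E/K\le3\alpha^{\bar\theta}$ and $K\alpha\le2\alpha^{\bar\theta}$. As $\beta/\gamma\le\iota^2$, Eq.~\eqref{eq:r} gives
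\[
r\le66\,\Lambda\iota^2\,\alpha^{\bar\theta}\,\gamma/\rho .
\]

If $\omega<\gamma\iota$, then $\bar\theta=\theta$. Otherwise $q=1/\iota$ and $\bar\theta\ge\frac12-\frac1{2\iota}$, so $\alpha^{\bar\theta}\le2\sqrt\alpha\le2\alpha^\theta$. In either case, the first claim follows from Lemma~\ref{lem:trap}(1). When $\omega\ge\gamma\iota$, we also have $E\le e^{n/\iota^2}\le e$, and the second claim follows from Lemma~\ref{lem:trap}(2). \qed

\subsection{Proof of Theorem~\ref{thm:k-lower}}

Take $n=2k+1$ and $\beta=\gamma$. Let $g$ be the point of $[2,\kappa/9]$ closest to $\alpha^{-1/(4k)}$. By Proposition~\ref{prop:chain}, the game has $d_y=k$ and the required constants. Here $E=2^{2k+1}$ and $K=g^{2k}$. The choice of $g$ gives
\[
1/K\le\max\{\sqrt\alpha,(9/\kappa)^{2k}\},\qquad K\alpha\le4^k\sqrt\alpha .
\]
Substitute these bounds into Eq.~\eqref{eq:r} and apply Lemma~\ref{lem:trap}(2). \qed

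\section{Proof for Two Timescales}

We prove Theorem~\ref{thm:two}. Let $J_\tau$ be the Jacobian of $V_\tau$. It is $\rho$-Lipschitz, and
\[
J_\tau(\tz)=\begin{pmatrix}-f_{xx}/\tau&-f_{xy}/\tau\\ f_{yx}&f_{yy}\end{pmatrix}.
\]
We change coordinates so that this matrix is close to one whose two abscissas agree. The transformation in case (b) is the standard decoupling of slow and fast variables \cite{KKO86}.

\begin{lemma}\label{lem:decouple}
Under the hypotheses of Theorem~\ref{thm:two}, there are matrices $P$ and $M$ with $\norm P\norm{P^{-1}}\le\tau$ and $\norm M\le2\ell$, such that the spectral and numerical abscissas of $M$ have a common value $\gamma'\ge\gamma/\tau$, and
\[
\norm{PJ_\tau(z)P^{-1}-M}\le\frac{\gamma'}{500\bar\iota}\qquad\text{whenever }\norm{z-\tz}\le R.
\]
\end{lemma}

\begin{proof}
\emph{Case (a) of Definition~\ref{def:nonminimax}.} Take $P=\diag(\sqrt\tau I,I)$ and $M=\diag(0,f_{yy})$. The matrix $M$ is symmetric, and $\gamma'\ge\gamma$. We have
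\[
PJ_\tau(\tz)P^{-1}-M=\begin{pmatrix}-f_{xx}/\tau&-f_{xy}/\sqrt\tau\\ f_{yx}/\sqrt\tau&0\end{pmatrix}.
\]
The error on the ball is thus at most $2\ell/\sqrt\tau+\sqrt\tau\rho R$. For large $C$, this is at most $\gamma/(500\bar\iota)$.

\emph{Case (b).} Let $D=f_{yy}^{-1}f_{yx}$ and $\Sigma=f_{xx}-f_{xy}D$. Then $\norm D\le\kappa$ and $\norm\Sigma\le2\kappa\ell$. Put
\[
P_1=\begin{pmatrix}I&0\\ D&I\end{pmatrix},\qquad M_0=\begin{pmatrix}0&0\\0&f_{yy}\end{pmatrix},\qquad U=-\begin{pmatrix}\Sigma&f_{xy}\\ D\Sigma&Df_{xy}\end{pmatrix}.
\]
Direct multiplication gives $P_1J_\tau(\tz)P_1^{-1}=M_0+U/\tau$, and $\norm U\le6\kappa^3\gamma$. Let $U_{ij}$ be the blocks of $U$, let $U_0=\diag(U_{11},U_{22})$, and define
\[
X=\frac1\tau\begin{pmatrix}0&-U_{12}f_{yy}^{-1}\\ f_{yy}^{-1}U_{21}&0\end{pmatrix},\qquad P=(I+X)P_1,\qquad M=M_0+U_0/\tau .
\]
Then $\norm X\le6\kappa^3/\tau\le1/2$, so $\norm P\norm{P^{-1}}\le12\kappa^2\le\tau$.

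The first diagonal block of $M$ is the symmetric matrix $-\Sigma/\tau$. The second has numerical abscissa at most $-\gamma+\kappa\ell/\tau\le0$. So both abscissas of $M$ equal $\gamma'=\lambda_{\max}(-\Sigma)/\tau\ge\gamma/\tau$. Also $\norm M\le2\ell$.

By construction, $XM_0-M_0X=-(U-U_0)/\tau$. Hence
\[
(I+X)(M_0+U/\tau)-M(I+X)=(XU-U_0X)/\tau .
\]
Multiplying on the right by $(I+X)^{-1}$ shows that $\norm{PJ_\tau(\tz)P^{-1}-M}\le144\kappa^6\gamma/\tau^2$. The error on the ball is therefore at most $144\kappa^6\gamma/\tau^2+12\kappa^2\rho R$. For large $C$, this is at most $\gamma/(500\tau\bar\iota)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
In the coordinates $P(z-\tz)$, the iterates follow Algorithm~\ref{alg:pgp} for a field with Jacobian $PJ_\tau P^{-1}$. The noise has covariance at least $\sigma'^2I$, where $\sigma'=\sigma/\norm{P^{-1}}$. The ball becomes an ellipsoid of diameter at most $2R'$, where $R'=\norm PR$.

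We apply Lemma~\ref{lem:couple} with $(2\ell,\gamma',\bar\iota,\sigma',R')$ in place of $(\ell,\gamma,\iota,\sigma,R)$, and with $q=1$ and $\chi=5$. The step size is admissible because $\eta\le\gamma'/(4\ell^2\bar\iota)$. The first condition in Eq.~\eqref{eq:hyp} follows from Lemma~\ref{lem:growth}, and the third from Lemma~\ref{lem:decouple}. For the second, let $a'=\sigma'\sqrt{\eta/\gamma'}$. Since $\gamma'\le2\ell$,
\[
\frac{R'}{a'}\le\frac{\tau R\sqrt{2\kappa}}a\le\frac{\sqrt{2\kappa}}\alpha\le\frac{e^{\bar\iota}}{100}.
\]
The lemma now gives escape within $\lceil\log_2(1/\delta)\rceil$ blocks of iterations. Each block has length at most $3\bar\iota/(\eta\gamma')\le3\tau\bar\iota/(\eta\gamma)$.
\end{proof}

\end{document}
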